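\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Prop}{Proposition}
\newtheorem{Property}{Property}
\newtheorem{Coroll}{Corollary}
\theoremstyle{definition}
\newtheorem{Definition}{Definition}
\newtheorem{Example}{Example}

\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\per}{\operatorname{per}}

\title{Bounding the Number of Fresh Variables\\ in Solution Graphs of Word Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The paper studies finite graphs of substitutions that describe the whole solution set of a system of word equations. The graphs built by the Nielsen transformation use only the variables of the system, but they may be infinite. The known general constructions introduce auxiliary symbols, whose number is bounded in terms of the length of the system. We remove the dependence on the length: every system in $n$ variables over a finite alphabet has a computable finite solution graph that uses at most $54n^4$ fresh variables and only substitutions of the forms $x\mapsto\eps$ and $x\mapsto t\,x$. A variable may be reused after it has been erased, and the number of nodes still depends on the length. We also show that linearly many fresh variables can be necessary. Over any finite alphabet with at least two letters, there is a constant-free system in $5k$ variables whose finite solution graphs all use at least $k$ fresh variables, even if arbitrary substitutions are allowed.
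\end{abstract}

\section{Introduction}

Since the work of Matiyasevich~\cite{Mat}, solution sets of word equations have been described by graphs. The arcs carry substitutions, and the solutions are obtained by composing the substitutions along paths. The Nielsen transformation yields a finite graph for every quadratic equation. Nepeivoda~\cite{Nep} showed that such graphs are produced by unfold/fold specialization of simple interpreters. She also showed that stronger simplification functions make the graph finite for further classes, namely the strictly regular-ordered equations with repetitions and the one-variable equations. All her interpreters keep one restriction of the classical method: they never introduce a fresh variable.

The methods that give a finite graph for an arbitrary equation abandon this restriction. Plandowski~\cite{Pl06}, Je\.z~\cite{Jez}, and Diekert, Je\.z and Plandowski~\cite{DJP} name factors of the solution by auxiliary symbols. Ciobanu, Diekert and Elder~\cite{CDE} obtain a finite graph of substitutions over $O(|\A|+N)$ symbols, where $\A$ is the alphabet and $N$ is the length of the equation. For a fixed number $n$ of variables, $N$ can be arbitrarily large.

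This paper asks how many variables a finite description really needs. Read backwards, a solution graph is a program that builds solutions by concatenation, and its variables are the word registers of the program. So the question is how many words must be kept at the same time. We show that the answer is bounded by a polynomial in $n$ alone, and that it can exceed $n$.

The paper makes three contributions.
\begin{enumerate}
\item Every system in $n$ variables over a finite alphabet is solved by a computable finite-state program with at most $27n^4$ word registers, whatever the number and the lengths of its equations (Theorem~\ref{thm:upper}). Hence it has a finite solution graph with at most $54n^4$ reusable fresh variables, labelled only by the elementary narrowings of~\cite{Nep}.
\item The same bounds hold in the presence of regular constraints. In particular, the solution set is an EDT0L language with $O(n^4)$ nonterminals (Corollary~\ref{cor:ext}). To our knowledge, no bound in terms of $n$ alone was known.
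\item If the alphabet has at least two letters, some constant-free systems in $5k$ variables need at least $6k$ registers, and hence at least $k$ fresh variables (Theorem~\ref{thm:lower}). This holds for arbitrary substitutions, so it does not depend on the choice of narrowing rules or simplification functions.
\end{enumerate}

Sec.~\ref{sec:prelim} defines solution graphs and the register programs. Sec.~\ref{sec:fact} introduces the factorizations that tell us which words to store. The upper bound is proved in Sec.~\ref{sec:upper}, and the lower bound is presented in Sec.~\ref{sec:lower}. Sec.~\ref{sec:disc} discusses the scope of the results and earlier work, and Sec.~\ref{sec:concl} states what remains open. The longer proofs are given in the Appendix.

\section{Preliminaries}\label{sec:prelim}

All alphabets are finite and non-empty. A word equation over an alphabet $\A$ in a set $X$ of variables is an equation $\Phi=\Psi$ with $\Phi,\Psi\in(\A\cup X)^*$. A \emph{system} is a finite set of equations, unless stated otherwise, and its \emph{length} is the total length of their sides. Substitutions fix the letters of $\A$ and are written on the right, so $\Phi\sigma\xi$ means that $\sigma$ is applied first. A \emph{solution} is a substitution $\xi\colon X\to\A^*$ that makes the sides of each equation equal. It is \emph{non-erasing} if no value $x\xi$ is the empty word $\eps$.

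Positions in a word are numbered from $0$, and $u[i,j)$ is the factor of $u$ at the positions $i,\dots,j-1$. A number $d\ge1$ is a \emph{period} of $u$ if $u[i]=u[i+d]$ whenever both letters exist. The least period is denoted by $\per(u)$, and we put $\per(\eps)=0$. If $v$ is a factor of $u$, then $\per(v)\le\per(u)$. Two different occurrences of $u$ in a word start at least $\per(u)$ positions apart.

We use three classical theorems.
\begin{itemize}
\item \emph{Fine and Wilf}~\cite{FW}. A word of length at least $d+d'$ with periods $d$ and $d'$ has the period $\gcd(d,d')$.
\item \emph{Ginsburg and Spanier}~\cite{GS}. A subset of $\mathbb N^m$ definable in Presburger arithmetic is effectively a finite union of sets of the form $K^0+\mathbb NK^1+\dots+\mathbb NK^l$ with $K^i\in\mathbb N^m$.
\item \emph{Compactness}~\cite{AL,Guba}. An infinite system of word equations in finitely many variables has the same solutions as one of its finite subsystems.
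\end{itemize}

\subsection{Solution Graphs}

\begin{Definition}
Let $E$ be a system in the variables $X$, and let $Y\supseteq X$ be finite. A \emph{solution graph} of $E$ over $Y$ is a finite directed graph with a root and some nodes marked $\mathbf T$, whose arcs are labelled by substitutions $Y\to(\A\cup Y)^*$. We require that the solutions of $E$ are exactly the restrictions to $X$ of the substitutions $\sigma_1\cdots\sigma_s\xi$, where $\sigma_1,\dots,\sigma_s$ label a path from the root to a $\mathbf T$-node and $\xi\colon Y\to\A^*$ is arbitrary.

The variables in $Y\setminus X$ are \emph{fresh}. The graph is \emph{elementary} if every label other than the identity is a narrowing $x\mapsto\eps$ or $x\mapsto t\,x$, where $t$ is a letter or a variable different from $x$.
\end{Definition}

The finite graphs constructed in~\cite{Nep} are elementary solution graphs without fresh variables. Our definition does not prescribe how the substitutions are chosen or how the nodes are labelled. It also allows a variable to be used again after it has been erased.

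\subsection{Generators}

\begin{Definition}
A \emph{generator} is a finite directed graph together with a finite set $R$ of \emph{registers}. Every arc carries a substitution $R\to(\A\cup R)^*$, which is read as a simultaneous assignment. Some nodes are initial, and some nodes carry an output map $X\to(\A\cup R)^*$.

A run starts at an initial node with all registers empty. An arc labelled $\sigma$ changes the contents $g\colon R\to\A^*$ to $\sigma g$. At a node with an output map $\omega$, the run may stop and output $\omega g$. The \emph{width} of the generator is $|R|$. A \emph{generator of $E$} is a generator whose outputs are exactly the solutions of $E$.
\end{Definition}

A generator never inspects its registers. A finite union of generators can share their registers, so it has the width of the widest of them.

\begin{Lemma}\label{lem:models}
A solution graph of $E$ over $Y$ yields a generator of $E$ of width $|Y|$. Conversely, a generator of $E$ of width $m$ effectively yields an elementary solution graph of $E$ with $2m$ fresh variables.
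\end{Lemma}
\begin{proof}
Given a solution graph, reverse its arcs, take $Y$ as the registers, and output the registers $X$ at the root. Add an initial node whose loops fill the registers with arbitrary words, and join it to the $\mathbf T$-nodes by identity arcs.

Given a generator, take the registers $X\cup R\cup R'$, where $R'$ is a copy of $R$. The instructions $r:=\eps$ and $r:=t\,r$ can write into $r$ any fixed product of letters and other registers. Start by clearing all the registers. Simulate each assignment by writing the new values into $R'$ and copying them back. Finish by writing the output into $X$. Reversing the arcs of this program gives the required graph.
\end{proof}

\section{Factorizations of Solutions}\label{sec:fact}

In this section and the next one, $E$ is a system over $\A$ of length $N$ in $n\ge1$ variables. We assume that every variable occurs in $E$, adding the equations $x=x$ if necessary. A quantity is called \emph{bounded} if it is at most a computable function of $N$ and $|\A|$. Bounded data can be kept in the nodes of a generator and need no registers.

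\subsection{Tight Solutions}

Let $\pi$ be a non-erasing solution of $E$ over an alphabet containing $\A$. A \emph{text} is a word $\Phi\pi$, where $\Phi$ is a side of an equation of $E$. It is divided into constants and \emph{variable occurrences}. An occurrence of a factor in a text is \emph{crossing} if it is not contained in a single variable occurrence. We call $\pi$ \emph{tight} if every factor of length at least $2$ of a text has a crossing occurrence in some text.

Let $\B$ be $\A$ together with $n$ new letters. The next lemma adapts an argument of Plandowski and Rytter~\cite{PR}.

\begin{Lemma}\label{lem:tight}
Every non-erasing solution of $E$ over $\A$ has the form $\pi\theta$, where $\pi$ is a tight solution over $\B$ and $\theta$ replaces the new letters by words over $\A$.
\end{Lemma}
\begin{proof}
Allow any number of new letters. Among all the representations $\pi\theta$ with $\pi$ a non-erasing solution, choose one with the least total length of the values $x\pi$.

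Suppose that a factor $u$ of a text, $|u|\ge2$, has no crossing occurrence. In every value, replace non-overlapping occurrences of $u$ by one more new letter, greedily from left to right. Since no occurrence is crossing, this has the same effect as the greedy replacement in every text. We obtain a shorter solution with the required property, which is a contradiction. So $\pi$ is tight.

Let a new letter $c$ occur in a text. Either it ends this text, or some factor $cc'$ has a crossing occurrence. In both cases $c$ is the last letter of some value. Hence at most $n$ new letters are used.
\end{proof}

For the rest of the section we fix a tight solution $\pi$ over $\B$.

\subsection{Windows and Tiles}

We cut the texts wherever certain prefixes of the values occur. These prefixes are selected by their periods.

\begin{Definition}
Let $p\ge0$. A non-empty word $u$ is a \emph{$p$-window} if $\per(u)>p$ and $\per(u^-)\le p$, where $u^-$ is $u$ without its last letter.
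\end{Definition}

The $0$-windows are the letters. A word whose least period exceeds $p$ has exactly one prefix that is a $p$-window.

\begin{Property}\label{pr:win}
\begin{enumerate}
\item[(a)] If two $p$-windows occur in a word and the first starts no later than the second, then the first also ends no later than the second.
\item[(b)] Every $p$-window $u$ satisfies $|u|<2\per(u)$.
\end{enumerate}
\end{Property}
\begin{proof}
(a) Otherwise the second window is a factor of $u^-$, where $u$ is the first one. Then its least period is at most $p$.

(b) We may assume $|u|\ge2$. Let $r=\per(u)$ and $q=\per(u^-)<r$, and let $l=|u|-1$. If $l\ge r+q$, then $u[l]=u[l-r]=u[l-r-q]=u[l-q]$, so $q$ is a period of $u$. This is impossible, and hence $|u|\le r+q<2r$.
\end{proof}

Put $p^*=\min_x\per(x\pi)-1$. For $0\le p\le p^*$, let $\W_p$ be the set of the $p$-windows that are prefixes of the values $x\pi$. Thus $|\W_p|\le n$. Put $\W_0^+=\B$, and for $p\ge1$ put
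\[
\W_p^+=\W_p\cup\{\text{$p$-windows of length at most $3p$ that have a prefix in }\W_{p-1}\}.
\]
The sets
\[
\W_0^+,\ \W_0,\ \W_1^+,\ \W_1,\ \dots,\ \W_{p^*}^+,\ \W_{p^*}
\]
are called the \emph{levels}, in this order. Every word of a level has a prefix in the preceding level. When two consecutive levels are compared, we call the earlier one \emph{fine} and the later one \emph{coarse}.

\begin{Definition}
Let $\F$ be a level. A \emph{mark} is a position of a text at which a word of $\F$ starts. This word is unique, and we call it the window of the mark. Cutting a text before each mark divides it into non-empty \emph{tiles}.

The \emph{type} of a tile $t$ is the pair of words $(t,w)$, where $w$ is the window of the mark that follows the tile. For the last tile of a text we put $w=\eps$. The corresponding occurrence of $tw$ is the \emph{extent} of the tile.
\end{Definition}

The two texts of an equation are equal words, so they have the same sequence of types.

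\begin{Property}\label{pr:loc}
\begin{enumerate}
\item[(a)] Let a tile start at a mark and have a type $(t,w)$ with $w\ne\eps$. Then every occurrence of $tw$ in a text is the extent of a tile of this type that starts at a mark.
\item[(b)] A coarse tile is a product of fine tiles, and the sequence of their types depends only on its type.
\item[(c)] For $1\le p\le p^*+1$, any $p$ consecutive positions contain at most $n$ marks of the level $\W_{p-1}$.
\end{enumerate}
\end{Property}
\begin{proof}
By Property~\ref{pr:win}(a), a window that starts in $t$ ends within $tw$, wherever $tw$ occurs. This gives (a).

Every coarse mark is a fine mark. The extent of a coarse tile either reaches the end of the text, or contains the fine window that follows the tile. In both cases it contains all the fine windows that start in the tile. This gives (b).

Finally, $\W_{p-1}$ consists of at most $n$ words, and their least periods are at least $p$. This gives (c).
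\end{proof}

\subsection{Tails and Pieces}

Fix a level $\F$ and a variable $x$. A position of $x\pi$ is an \emph{inner mark} if a word of $\F$ starts there and ends within $x\pi$. It is an \emph{outer mark} if it is not inner, but is a mark in at least one occurrence of $x$. The position $0$ is an inner mark. By Property~\ref{pr:win}(a), all the outer marks come after the last inner mark.

Cutting $x\pi$ before its last inner mark gives the \emph{body} and the \emph{tail} of $x$. The body consists of whole tiles, whose types are the same in all the occurrences of $x$. Cutting the tail before all the outer marks gives the \emph{pieces} of $x$. A piece is \emph{long} if its length exceeds $N$, and \emph{short} otherwise.

A tile that does not lie in a body is a \emph{boundary tile}. Every variable occurrence starts at a mark. So a boundary tile consists of consecutive pieces of one tail followed by constants of $E$, where either part may be absent.

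\begin{Example}
The equation $x\,\mathbf{AB}\,y=y\,\mathbf{BA}\,x$ has the tight solution $x\pi=\mathbf{BAB}$, $y\pi=\mathbf{BABAB}$. Here $\W_1=\{\mathbf{BA}\}$, and both texts are cut as $\mathbf{BA}\cdot\mathbf{BAB}\cdot\mathbf{BA}\cdot\mathbf{BAB}$. The variable $y$ has the body $\mathbf{BA}$ and the single piece $\mathbf{BAB}$. The body of $x$ is empty. The occurrence of $x$ before the constant $\mathbf A$ creates an outer mark, so $x$ has the pieces $\mathbf{BA}$ and $\mathbf B$.
\end{Example}

\begin{Property}\label{pr:bound}
Every type is the type of a boundary tile.
\end{Property}
\begin{proof}
Let $(t,w)$ be the type of a body tile. Since $\pi$ is tight, $tw$ has a crossing occurrence. By Property~\ref{pr:loc}(a), this occurrence is the extent of a tile of the same type. The extent of a body tile is never crossing.
\end{proof}

So all the tiles can be assembled from pieces and constants. Short pieces are bounded words, and only the long ones have to be stored. The next lemma is the reason why the width does not depend on $N$.

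\begin{Lemma}\label{lem:few}
At every level, the outer marks of each variable can be covered by $6n^2+5n$ intervals of the form $[i,i+N]$. Consequently, the number of pieces is bounded, and at most $12n^3$ of them are long.
\end{Lemma}

In outline, a window that starts in $x$ and ends in the next variable $y$ may meet many different constant words between the two. If it did so at four offsets far from each other, its beginning and its end would be periodic and would overlap. The theorem of Fine and Wilf would then contradict Property~\ref{pr:win}(b).

We also need to know how one level is assembled from the preceding one.

\begin{Lemma}\label{lem:shape}
\begin{enumerate}
\item[(a)] The sequence of the fine types in a coarse tile has the form $\alpha P^K\beta$, where $K\ge0$ and the words $\alpha$, $P$, $\beta$ have bounded length.
\item[(b)] At the last level, there is a variable whose sequence of body types is a prefix of a power of a word $P$ with $1\le|P|\le n$.
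\end{enumerate}
\end{Lemma}

Passing from $\W_{p-1}$ to $\W_p^+$ only merges tiles inside a factor with the period $p$. When we pass from $\W_p^+$ to $\W_p$, tightness shows that many factors with a common start in a long coarse tile are suffixes of values. Two of them are suffixes of the same value, and this produces a period. Both lemmas are proved in Appendix~\ref{app:fact}.

\section{Generating All the Solutions}\label{sec:upper}

Put $F(n)=27(1^3+\dots+n^3)\le27n^4$. We construct a generator of width at most $F(n)$ by induction on $n$, simultaneously for all finite alphabets. The case $n=0$ is trivial. In this section we assume that the construction is available for fewer than $n$ variables.

\subsection{Subroutines}

We use three subroutines.

\emph{Letters stored in registers.} Suppose that every letter of an alphabet $T$ is represented by a fixed product of constants and registers. We can run a generator over $T$ in separate registers, with each letter replaced by its representation. Its outputs are then replaced by their images under the corresponding morphism.

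\emph{Powers.} Let $P_1,\dots,P_m$ be fixed products of constants and registers, and let $\mathcal K\subseteq\mathbb N^m$ be definable in Presburger arithmetic. With $m$ more registers, we can non-deterministically produce exactly the tuples $(P_1^{K_1},\dots,P_m^{K_m})$ with $K\in\mathcal K$. Indeed, for a set $K^0+\mathbb NK^1+\dots+\mathbb NK^l$, one arc writes the powers given by $K^0$, and one loop for each $j\ge1$ appends the powers given by $K^j$.

\emph{Elimination of a periodic variable.} This subroutine is given by the following lemma. It is obtained by replacing the maximal repetitions of the period with new letters, as in the block compression of~\cite{Jez}. Appendix~\ref{app:elim} contains the proof.

\begin{Lemma}\label{lem:elim}
Let $E'$ be a system in $n$ variables over an alphabet $T$, let $x_0$ be one of the variables, and let $P\in T^+$. One can compute a generator of width at most $2n+F(n-1)$ that outputs only solutions of $E'$, and outputs every solution in which the value of $x_0$ is a prefix of a power of $P$.
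\end{Lemma}

\subsection{States, Steps and Exits}

We now describe a generator over $\B$ that passes through the levels. Fix a set $R$ of $12n^3$ registers.

A \emph{state} $S$ consists of a finite non-empty set $T$ of names and a finite set of equations $t=\eta$, where $t\in T$ and $\eta\in(\B\cup R)^+$. Every name has at least one equation. The contents $g\colon R\to\B^*$ \emph{satisfy} $S$ if, for every $t\in T$, all the right-hand sides for $t$ have the same value under $g$. We take this value as the value of $t$. A state is \emph{initial} if it mentions no register and is satisfied.

A \emph{pattern} is a product of symbols and formal powers $P^\kappa$, where $P\in T^*$ and $\kappa$ is an unknown ranging over $\mathbb N$. A \emph{contraction} of a pattern replaces some disjoint factors $\eta$ outside the powers by names $t$, where $t=\eta$ belongs to $S$. If the contents satisfy $S$, then a contraction does not change the value.

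\begin{Definition}
A \emph{step} from $S$ to $S'$ consists of the following data:
\begin{itemize}
\item for every $r\in R$, a pattern $r\psi$ over $\B\cup R\cup T$ with at most one power, whose exponent is $\kappa_r$;
\item for every equation $t'=\eta$ of $S'$, a contraction of $\eta\psi$ with respect to $S$.
\end{itemize}
A vector $K\in\mathbb N^R$ is \emph{admissible} if, for every name $t'$ of $S'$, the contractions attached to its equations become identical words when $\kappa=K$. To execute the step, we choose an admissible $K$ and simultaneously assign to each $r$ the value of $r\psi$ at $\kappa=K$.
\end{Definition}

The length of a pattern is an affine function of $K$, and the statement that a given symbol stands at its $j$-th position is a Presburger formula in $j$ and $K$. So the set of admissible vectors is effectively definable in Presburger arithmetic. Hence a step can be executed with $12n^3$ temporary registers for the powers. If the contents satisfy $S$ before the step, then they satisfy $S'$ after it.

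\begin{Definition}
An \emph{exit} from $S$ consists of the following data:
\begin{itemize}
\item a word $\tau_x\in(\B\cup R)^*$ for every $x\in X$;
\item a system $E'$ in $X$ over the alphabet $T$, obtained from $E$ by substituting $x\,\tau_x$ for every $x$ and contracting each side;
\item a variable $x_0$ and a word $P\in T^+$.
\end{itemize}
To execute the exit, we run the generator given by Lemma~\ref{lem:elim} for $E'$, $x_0$ and $P$, with each name represented by one of its right-hand sides. We then append $\tau_x$ to its output for $x$.
\end{Definition}

If the contents satisfy $S$, then every output of an exit is a solution of $E$.

\begin{Lemma}\label{lem:main}
One can compute a generator over $\B$ of width at most $12n^3+\max(12n^3,\,2n+F(n-1))$ that outputs only solutions of $E$, and outputs every tight solution.
\end{Lemma}
\begin{proof}
Take all the states, steps and exits up to a computable size bound, which is determined by the rest of the proof. Up to renaming there are finitely many of them, and they can be listed. They form a generator of the required width. Along any run the contents satisfy the current state, so every output is a solution.

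Let $\pi$ be tight. For each level $\F$ we define a state $S(\F)$. Give every long piece its own register, which is possible by Lemma~\ref{lem:few}. For a piece $q$, let $\hat q$ be this register if $q$ is long, and the word $q$ itself if $q$ is short. The \emph{expansion} of a boundary tile is obtained by writing $\hat q$ for each of its pieces $q$ and keeping its constants. The names of $S(\F)$ stand for the types. Each boundary tile contributes the equation between its type and its expansion.

By Property~\ref{pr:bound}, $S(\F)$ is a state, and by Lemma~\ref{lem:few} its size is bounded. The \emph{intended contents} hold the long pieces in their registers and $\eps$ elsewhere. They satisfy $S(\F)$. At the first level every piece is a single letter, so $S(\W_0^+)$ is initial.

We construct a step from a fine level to the next, coarse level. Let $q'$ be a coarse piece of $x$. Each of its ends is a fine mark, inner or outer, or is the end of $x\pi$. So $q'$ consists of fine body tiles followed by fine pieces $q_1,\dots,q_l$, where either part may be absent. The piece $q'$ lies within one coarse tile. A factor of a word of the form given in Lemma~\ref{lem:shape}(a) again has this form. Hence the types of the body tiles in $q'$ form a word $\alpha P^K\beta$ with $\alpha$, $P$, $\beta$ bounded. If $q'$ is long and has the register $r$, put
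\[
r\psi=\alpha\,P^{\kappa_r}\,\beta\,\hat q_1\cdots\hat q_l,
\]
and call $K$ the true value of $\kappa_r$. For the unused registers put $r\psi=\eps$.

Let $\eta$ be the expansion of a coarse boundary tile. At the true exponents, $\eta\psi$ lists the fine tiles of this tile in order:
\begin{itemize}
\item a fine boundary tile appears as its expansion;
\item a fine body tile inside a long coarse piece appears as its type;
\item a fine body tile inside a short coarse piece appears as a word over $\B$.
\end{itemize}
In the last case the tile has length at most $N$. By Property~\ref{pr:bound}, some boundary tile has the same type. All its pieces are short, so its expansion is this very word. Therefore $\eta\psi$ has a contraction that, at the true exponents, is the sequence of the fine types in the coarse tile. By Property~\ref{pr:loc}(b), the true exponents are admissible. We obtain a step of bounded size that can transform the intended contents of the fine level into those of the coarse level.

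It remains to leave the last level. Let $\tau_x$ be the product of the words $\hat q$ over the pieces of $x$. Substitute $x\,\tau_x$ for every $x$ in $E$, and contract the expansion of each boundary tile to its type. The resulting system $E'$ is solved by mapping every variable to the sequence of its body types. Take $x_0$ and $P$ from Lemma~\ref{lem:shape}(b). This exit has bounded size, and by Lemma~\ref{lem:elim} it can output $\pi$.
\end{proof}

\subsection{The Upper Bound}

\begin{Theorem}\label{thm:upper}
Given a system of word equations in $n$ variables over a finite alphabet, one can compute a generator of it of width at most $27n^4$, and an elementary solution graph of it with at most $54n^4$ fresh variables.
\end{Theorem}
\begin{proof}
The solutions that erase a given variable are the solutions of a system in $n-1$ variables, so they are covered by the induction hypothesis.

For the other solutions, fill $n$ registers with arbitrary words over $\A$. Then run the generator of Lemma~\ref{lem:main}, with these registers representing the new letters of $\B$. Every output is a solution, and by Lemma~\ref{lem:tight} every non-erasing solution is an output. The width is at most
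\[
n+12n^3+\max(12n^3,\,2n+F(n-1))\le F(n-1)+27n^3=F(n).
\]
This completes the induction. The solution graph is given by Lemma~\ref{lem:models}.
\end{proof}

\begin{Coroll}\label{cor:ext}
The bounds of Theorem~\ref{thm:upper} also hold if the values of the variables are required to belong to given regular languages. In this setting, the language of the words $x_1\xi\,\#\cdots\#\,x_n\xi$, where $\xi$ ranges over the solutions, has an EDT0L system with rational control that uses at most $27n^4+1$ symbols outside $\A\cup\{\#\}$.
\end{Coroll}
\begin{proof}
Choose a morphism from $\A^*$ to a finite monoid that recognizes all the constraints. Record the images of the registers in the nodes of the generator, and keep only the output maps that meet the constraints. The width does not change.

For the second statement, start from one seed symbol and replace it by the output words separated by $\#$. Then follow the arcs backwards to an initial node and erase the registers.
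\end{proof}

By compactness, graphs with the same bounds exist for infinite systems in $n$ variables as well.

\section{Necessity of Fresh Variables}\label{sec:lower}

For $k\ge1$, let $E_k$ be the following constant-free system in the $5k$ variables $x_i,y_i$ $(1\le i\le2k)$ and $z_j$ $(1\le j\le k)$:
\[
y_{2j-1}\;z_j\;y_{2j}\;=\;x_{2j-1}\,y_{2j-1}\;\Omega\;y_{2j}\,x_{2j}\qquad(1\le j\le k),
\]
where $\Omega$ abbreviates $y_1y_2\cdots y_{2k}$. For example, $E_1$ is the single equation $y_1z_1y_2=x_1y_1y_1y_2y_2x_2$.

\begin{Theorem}\label{thm:lower}
Let $|\A|\ge2$. Every generator of $E_k$ has width at least $6k$. Hence every solution graph of $E_k$, elementary or not, has at least $k$ fresh variables.
\end{Theorem}

The system has solutions in which $y_i=(a_ib_i)^Ka_i$ for arbitrary words $a_i$, $b_i$. One of the words $a_ib_i$ and $b_ia_i$ is the value of $x_i$, and the other appears at an end of some $z_j$. The two ends of $z_j$ are separated by $\Omega$, so they cannot be joined until all the $y_i$ have been built. While the last of the $y_i$ is being built, each of the $2k$ indices occupies three registers. Appendix~\ref{app:lower} proves that no generator can avoid such a moment.

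\section{Discussion}\label{sec:disc}

The two theorems delimit the programs that specialization in the style of~\cite{Nep} can aim at. By Theorem~\ref{thm:lower}, no simplification function and no new narrowing rules can give finite descriptions of all solution sets within the original variables. Adding any fixed number of variables is not enough either. By Theorem~\ref{thm:upper}, the elementary narrowings are enough once $O(n^4)$ reusable variables are added.

The graph of Theorem~\ref{thm:upper} is computed by the construction above. Its narrowings need not be dictated by the leading terms of an equation, and we do not claim that a general-purpose specializer finds it. We have not tried to bound the number of its nodes, so the theorem gives no new complexity bound for satisfiability. It improves the bound of~\cite{CDE} on the number of symbols when the system is long compared with $n^4$.

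\subsection{Related Works}

Several ingredients of the upper bound come from earlier work. The fact that the factors of a minimal solution cross the boundaries between terms is due to Plandowski and Rytter~\cite{PR}. Cutting a solution at the occurrences of the ends of its values, at a sequence of scales, is the idea behind Plandowski's factorizations~\cite{Pl04}. The treatment of exponents by linear constraints goes back to Makanin~\cite{Mak} and to Ko\'scielski and Pacholski~\cite{KP}. Our additions are the choice of windows by periods, the storage of the long pieces of tails in place of the tiles, and Lemma~\ref{lem:few}, which counts these pieces independently of the length. Je\.z~\cite{Jez} also considers a fixed number of variables, but his result bounds the space used by the satisfiability test.

Hmelevskij~\cite{Hm} showed that parametric words do not describe all solution sets. Theorem~\ref{thm:lower} is a limitation of a different kind, since it concerns descriptions with arbitrary loops. Its proof modifies a factor that has no crossing occurrence, a device used for inexpressibility results by Karhum\"aki, Mignosi and Plandowski~\cite{KMP}.

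Over a free group, the solutions are described by Makanin--Razborov diagrams~\cite{Raz,Sela1}. The groups at the nodes of such a diagram are generated by the images of the original variables and constants, so no further generators are needed. Theorem~\ref{thm:lower} shows that graphs of monoid substitutions lack this property, and Theorem~\ref{thm:upper} recovers it up to a polynomial. Sela~\cite{Sela2} constructs diagrams for free semigroups by geometric methods. We are not aware of a bound like that of Theorem~\ref{thm:upper} derived from them.

The Nielsen graphs of regular equations are studied by Day and Manea~\cite{DM}, and termination in the presence of length information is studied by Przybocki and Barrett~\cite{PB}. Eisenhofer et al.~\cite{ESBK} extend the Nielsen rules by powers, decompositions and Parikh images in order to test satisfiability.

\section{Conclusion}\label{sec:concl}

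Let $f(n)$ be the least number of fresh variables that suffices for a finite solution graph of every system in at most $n$ variables over any finite alphabet. We have proved that $f(n)$ is finite and that
\[
\lfloor n/5\rfloor\le f(n)\le54n^4 .
\]
We have not determined its order of growth, and we expect it to be linear. It also remains open whether a polynomial number of fresh variables suffices for an interpreter that unfolds only by case splits and applies only solution-preserving simplifications.

\appendix
\section{Appendix}

\subsection{Proofs and Auxiliary Propositions on Factorizations}\label{app:fact}

\begin{proof}[Proof of Lemma~\ref{lem:few}]
Fix a variable $x$, and first consider a level $\W_p$. Take an outer mark of $x$, in an occurrence where its window is $w$. Its \emph{offset} is the number $o$ of letters of $w$ that lie in $x\pi$. So $0<o<|w|$, the word $w[0,o)$ is a suffix of $x\pi$, and the offset determines the mark.

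This occurrence of $x$ is followed by a constant word $c$ with $|c|\le N$, and then by a variable $y$ or by the end of the side. In the second case $o\ge|w|-N$, which gives one interval for each $w$. In the first case, $y\pi$ begins with a $p$-window. By Property~\ref{pr:win}(a), $w[o,|w|)$ is then a prefix of $c\cdot y\pi$.

Fix $w$ and $y$. Suppose that there are four offsets $o_1<o_2<o_3<o_4$ whose consecutive differences exceed $N$. Let $c_1$, $c_2$ be constant words that go with $o_1$, $o_2$, and put $o_i'=o_i+|c_i|$ for $i=1,2$. Then
\[
o_1'<o_2'<o_3<o_4 .
\]
Both $w[0,o_3)$ and $w[0,o_4)$ are suffixes of $x\pi$. Hence $w[0,o_4)$ has the period $d=o_4-o_3$. Both $w[o_1',|w|)$ and $w[o_2',|w|)$ are prefixes of $y\pi$. Hence $w[o_1',|w|)$ has the period $d'=o_2'-o_1'$.

The common part $w[o_1',o_4)$ is longer than $d+d'$. By the theorem of Fine and Wilf, it has the period $\delta=\gcd(d,d')$. A word with the period $d$ has the period $\delta$ if one of its factors of length $d$ does, and the same holds for $d'$. So both $w[0,o_4)$ and $w[o_1',|w|)$ have the period $\delta$. They overlap in at least $\delta$ letters, so $w$ has the period $\delta$. Now $|w|>d+d'\ge2\delta\ge2\per(w)$, contrary to Property~\ref{pr:win}(b).

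Thus the offsets for fixed $w$ and $y$ are covered, greedily, by three intervals. There are at most $n$ choices of $w$ and $n$ choices of $y$. So $n(3n+1)$ intervals cover the outer marks of $x$ at the level $\W_p$.

The level $\W_0^+$ has no outer marks. Consider an outer mark at a level $\W_p^+$, $p\ge1$, whose window is not in $\W_p$. It lies among the last $3p$ positions of $x\pi$, and it is an inner or outer mark at the level $\W_{p-1}$. By Property~\ref{pr:loc}(c), there are at most $3n$ such inner marks. Altogether, $2n(3n+1)+3n=6n^2+5n$ intervals suffice.

Every piece of $x$ except the last one ends at an outer mark. The right ends of two long pieces of $x$ are more than $N$ apart, so they lie in different intervals. Hence there are at most $n(6n^2+5n+1)\le12n^3$ long pieces.
\end{proof}

Let $H$ be a text. A tile is \emph{visible} in $H[a,b)$ if it starts at a mark, is followed by a mark, and has its extent inside $[a,b)$. By Property~\ref{pr:win}(a), the visible tiles are consecutive, and the ends of their extents do not decrease.

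\begin{Prop}\label{prop:per}
Let $H[a,b)$ have a period $d$. The number $s$ of the visible tiles that start before $a+d$ equals the number of those whose extents end after $b-d$. The sequence of the types of the visible tiles is a prefix of a power of a word of length $s$.
\end{Prop}
\begin{proof}
The visible tiles whose extents end no later than $b-d$ form an initial segment of the sequence. Those that start no earlier than $a+d$ form a final segment. By Property~\ref{pr:loc}(a), the shift by $d$ is a bijection between these segments that preserves order and types. So each segment omits $s$ tiles, and the shift moves every tile $s$ places forward.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:shape}]
We begin with (b). Let $p=p^*+1$, and choose a variable whose value has the period $p$. The tiles visible in an occurrence of this variable are exactly its body tiles. By Property~\ref{pr:loc}(c), at most $n$ of them start in the first $p$ positions, and Proposition~\ref{prop:per} applies. If the body is empty, any single type can serve as $P$.

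For (a), let $H[i,j)$ be a coarse tile. We may assume that some fine mark lies strictly between $i$ and $j$. There are two cases.

\smallskip
\emph{Case 1: the fine level is $\W_{p-1}$ and the coarse level is $\W_p^+$.} Let $a$ be the first fine mark after $i$, and let $v$ be its window. We have $\per(v)\ge p$. If $\per(v)>p$, then $v\in\W_p$ and $a$ is a coarse mark, which is impossible. So $\per(v)=p$, and $p\le|v|<2p$ by Property~\ref{pr:win}(b).

Let $H[a,b)$ be the longest factor with the period $p$ that starts at $a$. Let $a'$ be the last position in $a+p\mathbb N$ with $a'+|v|\le b$. Then $v$ occurs at $a'$, and $p\le b-a'<3p$.

We claim that $j\le b$. This is clear if $b=|H|$. Otherwise consider $H[a',b+1)$. It has no period less than $p$, because it begins with $v$. It does not have the period $p$, because $H[b]\ne H[b-p]$. Without its last letter, it has the period $p$. So it is a $p$-window of length at most $3p$ with the prefix $v$. Hence $a'$ is a coarse mark, and $j\le a'\le b$.

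All the fine tiles between $a$ and $a'$ are visible in $H[a,b)$. By Property~\ref{pr:loc}(c) and Proposition~\ref{prop:per}, their types form a prefix of a power of a word of length at most $n$. Apart from such tiles, the coarse tile contains one fine tile before $a$ and at most $3n$ fine tiles that start in $[a',b)$. This gives the required form.

\smallskip
\emph{Case 2: the fine level is $\W_p^+$ and the coarse level is $\W_p$.} Let $m_1<\dots<m_r$ be the fine marks strictly between $i$ and $j$, and let $H[m_l,e_l)$ be the window of $m_l$. We have
\begin{equation}\label{eq:reach}
e_l\le m_{l+3n}\qquad\text{whenever }l+3n\le r .
\end{equation}
For $p=0$ this holds because $e_l=m_l+1$. For $p\ge1$, these windows are not in $\W_p$. So they have length at most $3p$ and start at marks of $\W_{p-1}$, and Property~\ref{pr:loc}(c) applies.

\emph{Claim.} If $N<l\le r-3n$, then there is a position $f_l$ with $m_{l-N}<f_l<m_{l+3n}$ such that $H[m_1,f_l)$ is a suffix of a value of $\pi$.

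To prove the claim, take a crossing occurrence of $u=H[m_1,e_l)$, and number its positions as in $H$. Suppose that a variable occurrence starts there at one of the positions from $m_1$ to $m_l$. By Property~\ref{pr:win}(a), its prefix from $\W_p$ ends no later than $e_l$, so it lies within $u$. Then the same position of $H$ is a coarse mark, which is impossible.

So no variable occurrence starts at these positions. There are more than $N$ of them, and at most $N$ are occupied by constants. Hence $u$ starts inside a variable occurrence. Since the occurrence of $u$ is crossing, this variable occurrence ends at some $f_l<e_l$. Any positions from $f_l$ to $m_l$ are occupied by constants, so $f_l>m_l-N\ge m_{l-N}$. Together with~\eqref{eq:reach}, this proves the claim.

Put $\Delta=N+3n$. If $r\le(n+1)\Delta$, then the sequence of the fine types has bounded length, and we are done. Otherwise apply the claim to the $n+1$ indices $l=r-3n-h\Delta$, where $0\le h\le n$. The positions $f_l$ are distinct, and they lie strictly between $m_{r-(n+1)\Delta}$ and $m_r$. Two of them, $f<f'$, give suffixes of the same value. Then $H[m_1,f)$ is both a prefix and a suffix of $H[m_1,f')$. So the latter word has the period $f'-f$.

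Consider the fine tiles that start at $m_1,\dots,m_r$. By~\eqref{eq:reach}, at most $(n+1)\Delta+3n+1$ of them have extents ending after $f$. These include all the tiles under consideration that are not visible in $H[m_1,f')$. They also include the $s$ visible tiles counted in Proposition~\ref{prop:per} by the ends of their extents. Thus the coarse tile consists of one fine tile, then a sequence of tiles whose types have a bounded period, and then a bounded number of tiles.
\end{proof}

\subsection{Proof of the Elimination Lemma}\label{app:elim}

\begin{proof}[Proof of Lemma~\ref{lem:elim}]
Let $Z$ be the lexicographically least conjugate of the primitive root of $P$. It is a Lyndon word, so no non-empty proper prefix of $Z$ is a suffix of $Z$~\cite{Lot}. Hence two occurrences of $Z$ never overlap. A \emph{block} is a maximal non-empty sequence of adjacent occurrences of $Z$.

A \emph{scheme} consists of the following data.
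\begin{itemize}
\item For every variable $x$, an expression $\hat x$. It is either a word over $T$ shorter than $2|Z|$, or it has the form
\[
u_x\;Z^{\lambda_x}\;x\;Z^{\mu_x}\;v_x ,
\]
where $u_x,v_x\in T^*$ are shorter than $Z$ and $\lambda_x$, $\mu_x$ are unknown exponents. Any of the three middle factors may be omitted. The variable itself must be omitted if $x=x_0$.
\item A system $E''$ without formal powers. It is obtained by substituting the expressions $\hat x$ into $E'$ and replacing some disjoint non-empty factors by new letters. Each replaced factor is a product of copies of $Z$ and formal powers. One letter may replace several factors.
\end{itemize}
Up to renaming there are finitely many schemes, and every $E''$ has at most $n-1$ variables.

The generator chooses a scheme. It then chooses exponents such that the factors replaced by the same letter become equal powers of $Z$. This is a system of linear equations, so the powers $Z^{\lambda_x}$, $Z^{\mu_x}$ can be produced in $2n$ registers. Next, it runs a generator of $E''$, with each new letter represented by one of the factors that it replaces. Finally, it outputs the values of the expressions $\hat x$. Every output solves $E'$, and the width is at most $2n+F(n-1)$.

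Now let $\xi$ be a solution in which $x_0\xi$ is a prefix of a power of $P$. If $|x\xi|<2|Z|$, put $\hat x=x\xi$. Otherwise let $u_x$ be the longest prefix of $x\xi$ that is a proper suffix of $Z$, and let $v_x$ be the longest suffix of $x\xi$ that is a proper prefix of $Z$.

In the images of the sides under $\xi$, the end of $u_x$ is never strictly inside an occurrence of $Z$. Indeed, if this occurrence started before the occurrence of $x$, then $u_x$ would not be the longest. If it started within $u_x$, then a non-empty proper prefix of $Z$ would be a suffix of $Z$. By symmetry, the same holds for the start of $v_x$.

Write $x\xi=u_xZ^{\lambda_x}\gamma_xZ^{\mu_x}v_x$, where $\gamma_x$ neither begins nor ends with $Z$. Define $\hat x$ accordingly, with $x$ standing for $\gamma_x$ and with the empty middle factors omitted. The value of $x_0$ is a factor of a power of $Z$. If its length is at least $2|Z|$, then it equals $uZ^hv$ with $h\ge1$, where $u$ is a proper suffix and $v$ is a proper prefix of $Z$. The preceding paragraph gives $u_{x_0}=u$ and $v_{x_0}=v$, so $\gamma_{x_0}$ is empty.

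Every block in the image of a side either lies within a copy of some $\gamma_x$, or is disjoint from all these copies. A block of the second kind is the value of a product of copies of $Z$ and formal powers in the substituted side. Introduce one new letter for each length of a block of the second kind. Replace all the blocks of these lengths by their letters, both in the substituted sides and in the words $\gamma_x$. Equal words remain equal. So we obtain a scheme and a solution of its system $E''$, from which the generator outputs $\xi$.
\end{proof}

\subsection{Proof of the Lower Bound}\label{app:lower}

By Lemma~\ref{lem:models}, it suffices to prove the first statement of Theorem~\ref{thm:lower}. Fix a generator of $E_k$ with the registers $R$. Let $D\ge1$ bound the lengths of the words in its assignments and output maps.

\paragraph{Systems attached to the nodes.}
A path from a node $q$ to a node with an output map defines a substitution $\alpha\colon X\to(\A\cup R)^*$, such that the contents $g$ at $q$ lead to the output $\alpha g$. Let $\mathcal E_q$ be the union of the systems $E_k\alpha$ over all these paths. Its variables are the registers. Since all the outputs are solutions, all the contents reachable at $q$ solve $\mathcal E_q$.

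We extend a vector $\nu\in\mathbb R^R$ additively to words, with the value $0$ on letters. It \emph{balances} an equation $\Phi=\Psi$ if $\nu(\Phi)=\nu(\Psi)$. By compactness and linear algebra, there is a finite $S_q\subseteq\mathcal E_q$ that has the same solutions and the same balancing vectors as $\mathcal E_q$. The non-negative balancing vectors form a rational polyhedral cone. Fix a finite set $V_q\subseteq\mathbb N^R$ that generates this cone with non-negative real coefficients.

Let $M$ bound the lengths of all the systems $S_q$. Let the integer $\Gamma\ge1$ bound, for every $q$, the sum of all the coordinates of all the vectors in $V_q$. Put $K=4D\Gamma$.

\paragraph{The test solution.}
Take symbols $a_i$, $b_i$ for $1\le i\le2k$, and put
\[
y_i\pi=(a_ib_i)^Ka_i,\qquad
x_i\pi=\begin{cases}a_ib_i&\text{for odd }i,\\ b_ia_i&\text{for even }i,\end{cases}\qquad
z_j\pi=b_{2j-1}a_{2j-1}\,(\Omega\pi)\,a_{2j}b_{2j}.
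\]
This solves $E_k$, because $a_ib_i\cdot y_i\pi=y_i\pi\cdot b_ia_i$.

Let $\mathbf A$, $\mathbf B$ be two letters of $\A$. A \emph{marker} is a word $\mathbf{AB}^l\mathbf A$ with $l\ge1$. Give each symbol $c$ its own $M+1$ markers, with all the numbers $l$ distinct. Let $c\theta$ be their concatenation, padded with letters $\mathbf A$ to a common length $L$. In a product of the words $c\theta$, a marker of $c$ occurs once in each copy of $c\theta$ and nowhere else. The test solution is $h=\pi\theta$.

A solution with the same lengths as $h$ is determined by the values of the $x_i$. Indeed, $y_i$ is a prefix of $x_iy_i$ for odd $i$, and a suffix of $y_ix_i$ for even $i$. Since $x_i$ is non-empty, this determines $y_i$ from its length. The equations then determine the $z_j$.

\paragraph{The critical moment.}
Take a run that outputs $h$. Let $g_t$ be the contents at time $t$, and let $\alpha_t$ be the substitution defined by the rest of the run. So $h=\alpha_tg_t$.

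Let $t$ be the first time at which, for every $i$, the word $y_i\alpha_t$ contains a register whose value has length at least $4L$. This condition holds at the end of the run, since $|y_ih|=(2K+1)L\ge4DL$. It fails at the start. So there is an index $i_0$ such that, at time $t-1$, all the registers in $y_{i_0}\alpha_{t-1}$ have values shorter than $4L$. Every register in $y_{i_0}\alpha_t$ is assigned a product of at most $D$ letters and such registers. Hence its value at time $t$ is shorter than $4DL$.

From now on, write $g=g_t$ and $\alpha=\alpha_t$, and let $q$ be the node at time $t$.

\paragraph{Recovering the symbols.}
Call a marker \emph{bad} if, for some side $\Phi$ of $S_q$, it has an occurrence in $\Phi g$ that is not contained in a single register occurrence. Such an occurrence has a boundary between two terms of $\Phi$ strictly inside it. Two marker occurrences share at most one letter, so there are at most $M$ bad markers. For each symbol, choose one of its markers that is not bad.

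Let $\mu$ be the chosen marker of $a_i$ or of $b_i$. Call an occurrence of $\mu$ in a value $xh=(x\alpha)g$ \emph{covered} if it is contained in a single register occurrence. We show that all the occurrences are covered.

Obtain $g'$ from $g$ by changing the letters $\mathbf B$ to $\mathbf A$ in every occurrence of $\mu$ in every register. Since $\mu$ is not bad, this changes all its occurrences in the images of the sides of $S_q$. So $g'$ solves $S_q$, and $h'=\alpha g'$ solves $E_k$. This solution has the same lengths as $h$, and it differs from $h$ exactly at the covered occurrences of $\mu$.

The marker $\mu$ occurs exactly once in the values of $x_1,\dots,x_{2k}$ taken together. If this occurrence is not covered, then $h'=h$, so no occurrence is covered. But $y_i\alpha$ contains a register of length at least $4L$. Its value contains three consecutive words $c\theta$ of $y_ih$, and hence contains $\mu$. So the occurrence in $x_ih$ is covered. Changing all the occurrences of $\mu$ in $h$ also gives a solution, and this solution agrees with $h'$ on $x_1,\dots,x_{2k}$. Therefore it equals $h'$, and all the occurrences are covered.

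For a register $r$, let $r\rho$ be the sequence of the symbols whose chosen markers occur in $rg$, read from left to right with multiplicities. Let $\rho$ erase the letters of $\A$. We have shown that
\[
x\pi=(x\alpha)\rho\qquad\text{for every variable }x .
\]
Thus every value $x\pi$ is factorized into non-empty words $r\rho$, which we call its \emph{parts}. Different words come from different registers. Every $y_i\pi$ has a part of length at least $3$.

\paragraph{No word $z_j\pi$ is a single part.}
Let $\nu(r)$ be the number of occurrences of $a_{i_0}$ in $r\rho$. The chosen marker of $a_{i_0}$ is not bad, so $\nu$ balances $S_q$. Hence $\nu=\sum_{v\in V_q}c_vv$ with $c_v\ge0$.

Every register $r'$ that occurs in some $x_i\alpha$ or $y_i\alpha$ satisfies $\nu(r')\le4D$. For $y_{i_0}$ this follows from the length bound $4DL$. In the other cases $\nu(r')\le1$.

Suppose that a register $r$ occurs in $z_j\alpha$ and that $r\rho=z_j\pi$. Then $\nu(r)>K=4D\Gamma$. So some $v\in V_q$ has $v(r)>0$ and $c_v>4D$. Since $v$ is a non-negative integer vector and $c_vv\le\nu$, it vanishes on all the words $x_i\alpha$ and $y_i\alpha$. It balances the $j$-th equation of $E_k\alpha$, so $v(z_j\alpha)=0$. This contradicts $v(r)>0$.

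\paragraph{Counting the parts.}
We assign three different parts to each index $i$. If $x_i\pi$ has the two parts $a_i$ and $b_i$, we take them together with a part of $y_i\pi$ of length at least $3$.

Otherwise $x_i\pi$ is itself a part, and we take it. The word $y_i\pi$ has odd length, so it has a part $u$ of odd length, which we also take. The first and the last symbols of $u$ are equal. Suppose that $i=2j-1$, so that $x_i\pi=a_ib_i$.
\begin{itemize}
\item If $u$ ends with $b_i$, the third word is the last part of $y_i\pi$, which ends with $a_i$.
\item If $u$ begins with $a_i$, the third word is the first part of $z_j\pi$, which begins with $b_i$.
\end{itemize}
For $i=2j$, we take symmetrically the first part of $y_i\pi$ or the last part of $z_j\pi$.

The parts assigned to an odd index begin with a symbol of this index. Those assigned to an even index end with a symbol of this index. So a word can be assigned twice only to an odd index $i=2j-1$ and an even index $2j'$. Such a word contains symbols of both indices. Hence it is the first part of $z_j\pi$ and the last part of $z_{j'}\pi$, and it begins with $b_ia_ia_1$.

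In $z_{j'}\pi$, the symbol $a_1$ directly follows one of the symbols $a_1,\dots,a_{2k}$ only when it is the third symbol. So the word in question is the whole of $z_{j'}\pi$, which we have excluded. Therefore there are at least $6k$ different parts, and $|R|\ge6k$. \qed

\end{document}
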